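# A SHARP CONDITION FOR THE UNIQUE AND FAST SOLUTION OF REGULARIZED NONLINEAR INVERSE PARABOLIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Tikhonov regularization (strong-constraint 4D-Var) for recovering the initial value of a subcritical semilinear parabolic equation. We work among solutions obeying a fixed, sufficiently large bound, with regularization parameter $\beta$ small in terms of that bound and with noise $O(\sqrt\beta)$. Suppose that measurements begin at time $T_0>0$, that they stably determine the state at time $T_1$, and that the diffusion operator moves at speed at most $\ell$ in the spectral distance. We prove that if $\int_0^{T_1}e^{\ell t}dt<2\int_0^{T_0}e^{-\ell t}dt$, then the minimizer is unique and is the only critical point with small misfit. If the inequality is strictly reversed, uniqueness can fail. Under the same inequality, a Gauss–Newton method started from any solution with small misfit solves $O(\ln|\ln\beta|)$ preliminary linear problems, and then converges to the minimizer with a contraction factor that tends to zero with $\beta$. If the datum is the whole final state, the restriction on the misfit disappears and no initial guess is needed. The results cover strong solutions of the Navier–Stokes equations in two and three dimensions, with an $H^1$ penalty, for every viscosity and final time.

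*Key words and phrases.* Inverse problems, parabolic equations, data assimilation, Gauss–Newton method, spectral distance.

## 1. Introduction

Our subject is the recovery of a solution of the equation

$$\dot u+A(t)u+F(t,u)=0,\qquad 0<t<T, \tag{1.1}$$

from measurements $f\approx\mathcal Cu$. Here $A(t)$ is a self-adjoint diffusion operator, $F$ contains advection and reaction terms, and $\mathcal C$ is linear. Since the problem is ill-posed, it is customary to minimize

$$J_\beta(u)=\frac{\beta^{-1}}2\|\mathcal Cu-f\|_Y^2+\frac12\|u(0)\|_1^2 \tag{1.2}$$

over the solutions of (1.1). The norms are specified in Section 2.

For linear $F$ this amounts to inverting a Hessian $H_\beta=I+\beta^{-1}\mathcal K^*\mathcal K$. Drăgănescu and Dupont [8] constructed multilevel preconditioners for it, whose quality they measured by a *spectral distance*. One of their motivating problems, data assimilation for weather prediction, is nonlinear. In that case $J_\beta$ need not be convex, and two questions come before preconditioning. Does $J_\beta$ have critical points other than the desired one? And how many linear problems must be solved to find it?

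For one-dimensional equations, Cox [6, 7] proved uniqueness in regimes where the penalty dominates the nonlinear effects, and also gave examples of nonuniqueness. Accurate data call for the opposite regime, $\beta\to0$. There the general theory relies on a source condition, a tangential cone condition, or range invariance [13, 14, 21]. It is suggested in [8] that a source condition holds when the initial state has a sufficiently long history. However, both this condition and the tangential cone condition can fail for the problems considered here (Remarks 6.1 and 7.2). Klibanov and Yagola [15] obtain a globally convergent method for nonlinear reverse-time equations by replacing (1.2) with a Carleman-weighted functional. Nickl and Titi [18] prove logarithmic stability and posterior consistency for the two-dimensional Navier–Stokes equations. Neither result identifies the critical points of (1.2).

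We answer both questions for (1.2) itself, when $\beta$ is small, the noise is $O(\sqrt\beta)$, and the competing solutions obey a fixed bound. Assume that the measurements start at $T_0>0$ and stably determine $u(T_1)$, and that $A(t)$ has speed at most $\ell$ in the spectral distance (Condition 2.1). The deciding inequality is

$$\int_0^{T_1}e^{\ell t}\,dt<2\int_0^{T_0}e^{-\ell t}\,dt . \tag{1.3}$$

It does not involve the size of the nonlinearity. For time-independent diffusion it reads $T_1-T_0<T_0$: the history preceding the measurements must be longer than the time needed to observe the state. For final-state data it reads $\ell T<\ln2$, and so it always holds for the Navier–Stokes equations.

Under (1.3) we show that the minimizer is unique, and that every other critical point has a misfit bounded below independently of $\beta$. For final-state data there are no other critical points within the bound. We then give a method that reaches the minimizer's region of fast convergence after $O(\ln|\ln\beta|)$ linear problems. It needs no initial guess for final-state data, and otherwise it needs one whose misfit is below a threshold independent of $\beta$. Finally, we show that the constant 2 in (1.3) cannot be increased.

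The starting point is an observation made for the heat equation in [8, Example 6.5]: the reconstruction error decays quickly in time. Its square decays twice as fast, and (1.3) says that this is enough to beat the growth of the adjoint state. Classical backward estimates [1, 3, 16] have exponents that deteriorate with the size of the drift, and would restrict the argument to weak advection. We therefore prove a weighted estimate in which the drift affects only the constants.

Several other ingredients are borrowed. Deducing uniqueness from small curvature goes back to Federer [9] and, in inverse problems, to Chavent [5]. Our basic step is the all-at-once Gauss–Newton step, or iterated Kalman smoother [4, 12]. Continuation in the window length appears in [20], and continuation in $\beta$ in [21]. Our schedule for $\beta$ is modeled on Moser's iteration [17].

The results are asymptotic, and the admissible $\beta$ may be extremely small at high Reynolds number. We do not analyze discretization, and we do not decide the case of equality in (1.3).

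Section 2 formulates the problem, and Section 3 contains the linear estimates. Uniqueness is proved in Section 4, and the algorithm is analyzed in Section 5. Applications follow in Section 6, and the counterexample in Section 7. The main results are Theorems 4.4, 5.1 and 7.1.

## 2. Notation and problem formulation

Let $X$ be a real separable Hilbert space with norm $\|\cdot\|$. Let $A(t)$, $0\le t\le T$, be self-adjoint operators on $X$ with a common domain and with $A(t)\ge c>0$. For $|r|\le2$ we denote by $X_r$ the Hilbert scale with norms $\|u\|_r=\|A(0)^{r/2}u\|$, and we set $V=X_1$. For positive definite symmetric operators the spectral distance of [8] is

$$d_X(A_1,A_2)=\sup_{u\ne0}\left|\ln\frac{\langle A_1u,u\rangle}{\langle A_2u,u\rangle}\right| .$$

Let $\mathcal W(a,b)=H^1(a,b;X)\cap L^2(a,b;X_2)$. This space embeds in $C([a,b];V)$. We include $\max_t\|z(t)\|_1$ in its norm, so that $\mathcal W(a,a)=V$. A *solution* is an element of $\mathcal W(0,T)$ satisfying (1.1), and

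$$\mathcal U_R=\{\text{solutions }u:\ \max_t\|u(t)\|_1\le R\}.$$

We write $F'$ for the derivative in $u$, and usually omit the argument $t$. Define

$$L_Nz=\dot z+Az+Nz,\qquad L_u=L_{F'(u)},\qquad \mathcal N_R=\Big\{\int_0^1F'(u+s(\tilde u-u))\,ds:\ u,\tilde u\in\mathcal U_R\Big\}.$$

The difference of two elements of $\mathcal U_R$ satisfies $L_Nw=0$ for some $N\in\mathcal N_R$.

**Condition 2.1.** There are numbers $\ell\ge0$, $\sigma\in[1,2)$ and $0<T_0\le T_1\le T$ for which the following hold.

**[a]** *Diffusion:* $A\in C^1([0,T];L(X_2,X))$ and $d_X(A(t),A(s))\le\ell|t-s|$. Equivalently, $|\langle\dot Au,u\rangle|\le\ell\langle Au,u\rangle$.

**[b]** *Subcritical nonlinearity:* $F:[0,T]\times X_\sigma\to X$ is continuous and Fréchet differentiable in $u$. The derivative extends to an element of $L(V,X)$, which is uniformly continuous in $t$, uniformly for $u$ in bounded subsets of $X_\sigma$. Moreover,

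$$\|F'(t,u)-F'(t,\tilde u)\|_{L(V,X)}\le C_R\|u-\tilde u\|_\sigma\quad\text{if }\|u\|_1,\|\tilde u\|_1\le R .$$

**[c]** *Delayed measurements:* $\mathcal C$ is a bounded linear map from $\mathcal W(T_0,T)$ into a Hilbert space $Y$.

**[d]** *Observability:* $\|z(T_1)\|\le C_R\|\mathcal Cz\|_Y$ whenever $N\in\mathcal N_R$, $z\in\mathcal W(T_0,T)$ and $L_Nz=0$.

We speak of *final-state data* if $T_0=T_1=T$, $\mathcal Cu=u(T)$, and $V\subset Y\subset X$ continuously. In this case [c] and [d] are automatic. We set

$$\gamma=1-\frac\sigma2,\qquad \tau_\pm(t)=\int_0^te^{\pm\ell s}ds,\qquad \theta=\frac{\tau_-(T_0)}{\tau_+(T_1)} .$$

Thus (1.3) means $\theta>\frac12$. Note that $\tau_+$ is convex, $\tau_-$ is concave, and $\tau_-(t)=e^{-\ell t}\tau_+(t)$.

Condition 2.1 is assumed throughout. Constants may depend on the equation, on $\mathcal C$, and on the bounds named in each statement. They do not depend on $\beta$, $f$, or the individual solutions.

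Suppose that $\|N(\cdot)\|_{L(V,X)}\in L^2$. The identity

$$\|\dot z\|^2+\|Az\|^2+\tfrac d{dt}\langle Az,z\rangle=\|\dot z+Az\|^2+\langle\dot Az,z\rangle \tag{2.1}$$

and Gronwall's lemma give

$$\|z\|_{\mathcal W(a,b)}\le C\big(\|z(a)\|_1+\|L_Nz\|_{L^2(a,b;X)}\big). \tag{2.2}$$

The linear initial value problem is uniquely solvable by the method of continuity. By the inverse function theorem, the initial values of solutions of (1.1) form an open subset of $V$, on which the solution map is $C^1$. Critical points of $J_\beta$ are understood with respect to $u(0)$.

For a trajectory $u$, let $\mathcal K:V\to Y$ send $v(0)$ to $\mathcal Cv$, where $L_uv=0$. The *Gauss–Newton Hessian* at $u$ is $H_\beta=I+\beta^{-1}\mathcal K^*\mathcal K$, acting on $V$.

**Definition 2.2.** A family $\mathcal N$ of maps $(0,T)\to L(V,X)$ is *admissible* if it is equicontinuous on compact subintervals, and there is $m\in L^2(0,T)\cap C(0,T)$ such that $\|N(t)z\|\le m(t)\|A(t)^{1/2}z\|$ for all $N\in\mathcal N$.

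**Lemma 2.3.** *The set $\mathcal U_R$ is bounded in $\mathcal W(0,T)$, and $\mathcal N_R$ is admissible with $m(t)=Ct^{-(\sigma-1)/2}$.*

*Proof.* By [b], $\|F(u)\|+\|F'(u)\|_{L(V,X)}\le C(1+\|u\|_\sigma)$ when $\|u\|_1\le R$. Since $\sigma<2$, we have $\|F(u)\|^2\le\frac12\|Au\|^2+C$, and (2.1) gives the first assertion.

The evolution operator of $A(t)$ maps $X_r$ to $X_{r'}$ with norm at most $C(t-s)^{-(r'-r)/2}$, for $0\le r\le r'\le2$. This follows from [19, Theorem 5.6.1] by interpolation. Hence, for $\sigma\le r<2$,

$$\|u(t)\|_r\le Ct^{-(r-1)/2}+C\int_0^t(t-s)^{-r/2}(1+\|u(s)\|_r)\,ds .$$

The singular Gronwall lemma [11, Lemma 7.1.1] yields $\|u(t)\|_r\le Ct^{-(r-1)/2}$. The choice $r=\sigma$ gives $m$. Interpolating between some $r>\sigma$ and the bound in $C^{1/2}([0,T];X)$ shows that $\mathcal U_R$ is equicontinuous in $X_\sigma$ away from $t=0$. By [b], $\mathcal N_R$ is then equicontinuous away from $t=0$. $\square$

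**Lemma 2.4.** *The map $\Gamma(t)=A(t)^{-1/2}$ is $C^1$ in $L(X)$ and Lipschitz in $L(X,V)$. Consequently $\Gamma^{-1}$ is Lipschitz in $L(V,X)$, and by duality both maps are Lipschitz between $X_{-1}$ and $X$.*

*Proof.* Differentiating $\Gamma=\pi^{-1}\int_0^\infty s^{-1/2}(A+s)^{-1}ds$ gives

$$\dot\Gamma=-\frac1\pi\int_0^\infty s^{-1/2}(A+s)^{-1}\dot A(A+s)^{-1}ds,$$

which converges in $L(X)$ uniformly in $t$. By symmetry and interpolation, $A^{-1/4}\dot AA^{-3/4}$ is bounded. With $\eta_s=s^{1/4}A^{3/4}(A+s)^{-1}$, the spectral theorem gives

$$|\langle\dot\Gamma x,A^{1/2}y\rangle|\le C\int_0^\infty\|\eta_sx\|\,\|\eta_sy\|\,\frac{ds}s\le C\|x\|\|y\|.\qquad\square$$

## 3. Weighted estimates for the linearized equation

The following lemma handles a drift of arbitrary size. In it, $B$ is not assumed small relative to $W^{1/2}$.

**Lemma 3.1.** *Let $D,W,B$ be bounded operators on a Hilbert space. Assume that $D$ and $W$ are self-adjoint, $0<c_0\mu\le W\le c_1\mu$, and $\|B\|\le c_1\sqrt\mu$. Then every compactly supported $H^1$ function $x$ on $\mathbb R$ with values in that space satisfies*

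$$\sqrt\mu\,\|x\|_{L^2}\le C(c_0,c_1)\,\|\dot x+(D+B-tW)x\|_{L^2}.$$

*Proof.* Rescale time so that $\mu=1$, and complexify. Let $g=\dot x+(D+B-tW)x$. The Fourier transforms satisfy

$$W\partial_\xi\hat x=\xi\hat x-i(D+B)\hat x+i\hat g .$$

Put $n=\langle W\hat x,\hat x\rangle^{1/2}$. Pair the equation with $\hat x$ and take real parts, which removes $D$. For almost every $\xi\ge0$ we obtain

$$\partial_\xi n\ge\Big(\frac\xi{c_1}-\frac{c_1}{c_0}\Big)n-c_0^{-1/2}\|\hat g\| .$$

Since $n$ is bounded, integration from $+\infty$ gives

$$n(\xi)\le c_0^{-1/2}\int_0^\infty\exp\Big(\frac{c_1s}{c_0}-\frac{s^2}{2c_1}\Big)\|\hat g(\xi+s)\|\,ds .$$

For $\xi\le0$ the same holds with $\hat g(\xi-s)$. The claim follows from Minkowski's inequality and Plancherel's theorem. $\square$

For a weight $\phi$ on $[a,b]$ we write $|g|_\phi=\|e^\phi g\|_{L^2(a,b;X)}$ and

$$[z]_{\phi,\mu}^2=\max_te^{2\phi}\big(\|z\|_1^2+\mu\|z\|^2\big)+|\dot z|_\phi^2+|Az|_\phi^2+\mu^2|z|_\phi^2 .$$

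**Theorem 3.2.** *Let $\mathcal N$ be admissible and $0<\epsilon\le1$. There are $C$ and $\mu_0$ such that the following hold for all $N\in\mathcal N$, $0\le a<b\le T$ and $\mu\ge\mu_0$. Here $\phi_\pm(t)=\mu\tau_\pm(t-a)$ and $\rho(t)=\min(t-a,b-t)$.*

*(i) Every $z\in\mathcal W(a,b)$ satisfies*

$$[z]_{\phi_+-\epsilon\mu\rho,\,\mu}\le C\big(\|z(a)\|_1+\sqrt\mu\,e^{\phi_+(b)}\|z(b)\|+|L_Nz|_{\phi_+}\big). \tag{3.1}$$

*(ii) There is a linear map $g\mapsto y\in\mathcal W(a,b)$ with $L_Ny=g$ and*

$$\|y(a)\|_1+e^{\phi_-(b)}\big(\|y(b)\|_1+\sqrt\mu\,\|y(b)\|\big)\le C|g|_{\phi_-+\epsilon\mu\rho}. \tag{3.2}$$

*Proof.* **Step 1: the weight.** Define $\epsilon'$ by $(e^{\epsilon'}-1)e^{\ell T}=\epsilon/2$. Choose $t_0>0$ such that $2m^2$ has integral at most $\epsilon'/3$ over every set of measure at most $6t_0$. Put

$$\chi=\min\big(1,(3-\rho/t_0)_+\big),\qquad k_0=\frac{\epsilon'}{3T}+\frac{\epsilon'\epsilon}6\mu e^{-\epsilon\mu\rho},\qquad k=k_0+2m^2\chi .$$

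Then $\int_a^bk\le\epsilon'$. Let $\varphi$ solve

$$\ddot\varphi=(\ell+k)\dot\varphi,\qquad\varphi(a)=0,\qquad\varphi(b)=\phi_+(b).$$

The ratio $\dot\varphi/\dot\phi_+$ is increasing and takes the value 1, so it lies in $[e^{-\epsilon'},e^{\epsilon'}]$. Therefore $|\dot\varphi-\dot\phi_+|\le\epsilon\mu/2$, and

$$\phi_+-\tfrac12\epsilon\mu\rho\le\varphi\le\phi_+,\qquad \tfrac12\mu\le\dot\varphi\le C\mu . \tag{3.3}$$

**Step 2: the energy inequality.** Set $w=e^\varphi z$, $P=A-\dot\varphi$ and $Q=\langle Pw,w\rangle$. Then $g:=e^\varphi L_Nz=\dot w+Pw+Nw$. Expanding $\|\dot w+Pw\|^2$ gives

$$\begin{aligned}\dot Q+\|\dot w\|^2+\|Pw\|^2+\ddot\varphi\|w\|^2&=\|g-Nw\|^2+\langle\dot Aw,w\rangle\\&\le2\|g\|^2+(\ell+2m^2)\big(Q+\dot\varphi\|w\|^2\big).\end{aligned}$$

Here $\ddot\varphi-(\ell+2m^2)\dot\varphi=(k_0-2m^2(1-\chi))\dot\varphi$. The function $m^2(1-\chi)$ is bounded and vanishes where $\rho\le2t_0$. Multiply by $\exp(-\int_a^t(\ell+2m^2))$, which is bounded above and below, and integrate. With $\Theta$ denoting the parenthesis on the right of (3.1), we get

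$$\mathcal E:=\mu\|w(a)\|^2+\int_a^b\big(\|\dot w\|^2+\|Pw\|^2+\mu k_0\|w\|^2\big)\le C\Theta^2+C\mu\int_{\rho\ge2t_0}\|w\|^2 . \tag{3.4}$$

**Step 3: the last term of (3.4).** Let $\eta^2=\|Pw\|^2+\mu\|w\|^2$. Then

$$\int_a^b\eta^2\le C\mathcal E,\qquad\|w\|_1\le C\eta,\qquad\|w\|_2\le C\sqrt\mu\,\eta .$$

Fix $n\ge1$, and put $h=n\mu^{-1/2}$ and $t_j=jh$. Let $\chi_j(t)=\cos(\pi(t-t_j)/2h)$ for $|t-t_j|\le h$, and $\chi_j=0$ elsewhere. Then $\sum\chi_j^2=1$ and $\sum\dot\chi_j^2=\pi^2\mu/(4n^2)$ almost everywhere. In this step, constants are independent of $n$, and $o(1)$ tends to zero as $\mu\to\infty$ with $n$ fixed, uniformly in all other quantities.

Consider an index $j$ for which $\operatorname{supp}\chi_j$ meets $\{\rho\ge2t_0\}$. For large $\mu$ this support lies in $\{\rho\ge t_0\}$, where $N$ and $k$ are bounded and equicontinuous. On the support we therefore have

$$Pw=P(t_j)w+(t-t_j)\dot P(t_j)w+o(1)\eta,\qquad Nw=N(t_j)w+o(1)\eta . \tag{3.5}$$

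In particular $\|P(t_j)w\|\le Cn\eta$.

Let $c_0=\epsilon'/(6T(1+\ell))$, and let $\Pi$ be the spectral projector of $P(t_j)$ for $(-\infty,c_0\mu]$. The function $w^\perp=(I-\Pi)w$ satisfies $\mu\|w^\perp\|+\|w^\perp\|_2\le Cn\eta$. Hence

$$\sqrt\mu\,\|w^\perp\|+\|w^\perp\|_1+h\|w^\perp\|_2=o(1)\eta . \tag{3.6}$$

On the range of $\Pi$ define $D=P(t_j)$, $B=\Pi N(t_j)$ and $W=-\Pi\dot P(t_j)$. On that range $A(t_j)\le\dot\varphi(t_j)+c_0\mu$. Thus $\|B\|\le C\sqrt\mu$ and, by [a],

$$C\mu\ge W\ge\ddot\varphi(t_j)-\ell\big(\dot\varphi(t_j)+c_0\mu\big)\ge c_0\mu .$$

By (3.5) and (3.6), the function $x=\chi_j\Pi w$ solves

$$\dot x+\big(D+B-(t-t_j)W\big)x=\chi_j\Pi g+\dot\chi_j\Pi w+o(1)\chi_j\eta .$$

Apply Lemma 3.1, add the contribution of $w^\perp$ from (3.6), and sum the squares over $j$:

$$\mu\int_{\rho\ge2t_0}\|w\|^2\le C\Theta^2+C\big(n^{-2}+o(1)\big)\mathcal E .$$

Choosing first $n$ and then $\mu_0$ large, we conclude from (3.4) that $\mathcal E\le C\Theta^2$.

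**Step 4: proof of (i).** Let $\phi=\phi_+-\epsilon\mu\rho$. By (3.3),

$$e^{2\phi-2\varphi}\le e^{-\epsilon\mu\rho}\le\min(1,Ck_0/\mu).$$

Since $e^\varphi\dot z=\dot w-\dot\varphi w$ and $e^\varphi Az=Pw+\dot\varphi w$, the three integrals in $[z]_{\phi,\mu}^2$ are bounded by $C\mathcal E$. The quantity $e^{2\phi}(\|z\|_1^2+\mu\|z\|^2)$ is at most $C\Theta^2$ at $t=a$. Its derivative is bounded by $Ce^{2\phi}(\|\dot z\|^2+\|Az\|^2+\mu^2\|z\|^2)$. This proves (i).

**Step 5: proof of (ii).** Put $\tilde N=((N\Gamma)^*+\dot\Gamma)\Gamma^{-1}$. By Lemma 2.4 these maps form an admissible family. Given $p(b)\in X$, solve

$$-\partial_t\tilde p+A\tilde p+\tilde N\tilde p=0,\qquad\tilde p(b)=\Gamma(b)p(b).$$

Then $p=\Gamma^{-1}\tilde p$ belongs to $H^1(X_{-1})\cap L^2(V)$ and solves $-\dot p+Ap+N^*p=0$. Hence

$$\langle z(b),p(b)\rangle-\langle z(a),p(a)\rangle=\int_a^b\langle L_Nz,p\rangle,\qquad z\in\mathcal W(a,b). \tag{3.7}$$

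Apply (i) to $\tilde p$ in reversed time, with parameter $\mu'=\mu e^{-\ell(b-a)}$. The weight is $\mu'\tau_+(b-t)=\phi_-(b)-\phi_-(t)$. Also, $\sqrt\mu\|p\|\le C(\|A\tilde p\|+\mu\|\tilde p\|)$. With $\Lambda=\sqrt\mu\,e^{\phi_-(b)}$ we obtain

$$|p|_{-\phi_--\epsilon\mu\rho}\le C\big(\Lambda^{-1}\|p(b)\|+\|p(a)\|_{-1}\big). \tag{3.8}$$

Let $y$ minimize $Z^2=\|y(a)\|_1^2+\Lambda^2\|y(b)\|^2$ subject to $L_Ny=g$. It depends linearly on $g$. Take $p(b)=\Lambda^2y(b)$. Optimality and (3.7) give $p(a)=-A(0)y(a)$. Then (3.7) and (3.8) give

$$Z^2=\int_a^b\langle g,p\rangle\le CZ\,|g|_{\phi_-+\epsilon\mu\rho}.$$

The bound for $\|y(b)\|_1$ follows from (i) with parameter $\mu'$. Indeed, the convex weight $\mu'\tau_+(t-a)$ agrees with the concave weight $\phi_-$ at both endpoints, and so lies below it. $\square$

## 4. Uniqueness of the minimizer

In Sections 4 and 5 we assume (1.3) and fix numbers

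$$\tfrac12<\kappa_0<\kappa_1<\theta ,$$

on which the constants may depend.

### 4.1. Levels and norms

A *level* consists of a time window $[a,T]$ and a parameter $\mu$. *Ordinary levels* have $a=0$. For final-state data we also use *auxiliary levels*, on which $0\le a<T$ is arbitrary and $Y$ is replaced by $X$. On each level we put

$$\psi(t)=\tau_-(\min(t,T_0)-a),\qquad\beta^{-1}=\mu e^{2\mu\psi(T)}, \tag{4.1}$$

$$\mathcal Bz=\big(z(a),\beta^{-1/2}\mathcal Cz\big)\in V\times Y,\qquad\mathbf f=(0,\beta^{-1/2}f).$$

Each $\beta$ determines one ordinary level. On it $\mu\sim|\ln\beta|/(2\tau_-(T_0))$ as $\beta\to0$, and $J_\beta(u)=\frac12\|\mathcal Bu-\mathbf f\|^2$. A solution $u$ is critical exactly when

$$\mathcal Bu-\mathbf f\perp\mathcal B\ker L_u. \tag{4.2}$$

We use the norms

$$[z]_i=[z]_{\kappa_i\mu\psi,\,\kappa_i\mu}\quad(i=0,1),\qquad|g|_*=|g|_{2\kappa_0\mu\psi},$$

so that $[z]_0\le[z]_1$. The spectral theorem gives $\mu^{2\gamma}\|w\|_\sigma^2\le\|w\|_2^2+\mu^2\|w\|^2$. Hence, by [b], trajectories $u,\tilde u$ in a bounded subset of $C([a,T];V)$ satisfy

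$$\Big(\int_a^Te^{2\kappa_0\mu\psi}\|F'(\tilde u)-F'(u)\|^2_{L(V,X)}\Big)^{1/2}\le C\mu^{-\gamma}[\tilde u-u]_0 . \tag{4.3}$$

Consequently

$$\begin{aligned}|(F'(\tilde u)-F'(u))z|_*&\le C\mu^{-\gamma}[\tilde u-u]_0[z]_0,\\ |F(\tilde u)-F(u)-F'(u)(\tilde u-u)|_*&\le C\mu^{-\gamma}[\tilde u-u]_0^2 .\end{aligned} \tag{4.4}$$

**Lemma 4.1.** *For every $R$ there is $C_1=C_1(R)\ge1$ such that the following holds for all $N\in\mathcal N_R$, on all levels with $\mu$ sufficiently large. The operator $L_N$ has a linear right inverse $G$, and*

$$[z]_1\le C_1\big(\|\mathcal Bz\|+|L_Nz|_*\big),\qquad\|\mathcal BGg\|\le C_1|g|_* . \tag{4.5}$$

*Proof.* Choose $\epsilon$ with $(1-\epsilon)\theta>\kappa_1$ and $(1+\epsilon)(1+\epsilon e^{\ell T})\le2\kappa_0$. Note that $\rho$ and $\psi$ are at most $\tau_+(t-a)$, and that $\rho\le e^{\ell T}\psi$ on $[a,T_0]$.

On an auxiliary level, apply (3.1) with parameter $\mu e^{-\ell(T-a)}\ge\theta\mu$. Its weight $\phi_+$ lies below $\mu\psi$ and equals it at $T$. This gives the first inequality. The second is (3.2) with parameter $\mu$.

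On an ordinary level, $2\kappa_0>1$ implies $\|g\|_{L^2(T_0,T;X)}\le C\sqrt\beta\,|g|_*$. Let $g=L_Nz$ and $\Theta=\|\mathcal Bz\|+|g|_*$. On $[T_0,T]$, subtract from $z$ the solution with source $g$ that vanishes at $T_0$. Then (2.2), [c] and [d] give

$$\|z(T_1)\|\le C\sqrt\beta\,\Theta .$$

Apply (3.1) on $[0,T_1]$ with parameter $\theta\mu$. The convex weight $\theta\mu\tau_+$ agrees with the concave weight $\mu\psi$ at both endpoints. We obtain $[z]_{(1-\epsilon)\theta\mu\psi,\,\mu}\le C\Theta$ on $[0,T_1]$. On $[T_1,T]$ we use (2.2), and the strict inequality $(1-\epsilon)\theta>\kappa_1$ absorbs the powers of $\mu$. This proves the first inequality.

For the second, apply (3.2) on $[0,T_0]$ with parameter $(1+\epsilon)\mu$, and continue $y$ to $[T_0,T]$ by solving $L_Ny=g$. Then $\|y(0)\|_1\le C|g|_*$ and

$$\|\mathcal Cy\|_Y\le C\big(\|y(T_0)\|_1+\|g\|_{L^2(T_0,T;X)}\big)\le C\sqrt\beta\,|g|_* .\qquad\square$$

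### 4.2. Curvature of the solution set

Minimizing $J_\beta$ means projecting $\mathbf f$ onto the image of the solution set under $\mathcal B$. We show that this image becomes flat as $\beta\to0$.

**Theorem 4.2.** *Assume (1.3). For every $R$ there are $C,r_0,\beta_0>0$ such that, on ordinary levels with $\beta\le\beta_0$, all $u,\tilde u\in\mathcal U_R$ and $w=\tilde u-u$ satisfy*

$$\operatorname{dist}(\mathcal Bw,\mathcal B\ker L_u)\le C\mu^{-\gamma}\|\mathcal Bw\|^2. \tag{4.6}$$

*If $\|\mathcal Cw\|_Y\le2r_0$, or if the data are final-state data, then also*

$$\operatorname{dist}(\mathcal Bw,\mathcal B\ker L_u)\le\tfrac14\|\mathcal Bw\|. \tag{4.7}$$

*Proof.* Put $g=L_uw=F'(u)w-F(\tilde u)+F(u)$. The distance in question is at most $\|\mathcal By\|$ for any $y$ with $L_uy=g$. Since $L_Nw=0$ for some $N\in\mathcal N_R$, Lemma 4.1 gives $[w]_1\le C_1\|\mathcal Bw\|$. Now (4.6) follows from (4.4) and (4.5), with $y=Gg$.

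Suppose that $\|\mathcal Cw\|_Y\le2r_0$. Let primes refer to the level $\beta'=\max(\beta,\|\mathcal Cw\|_Y^2)$, and put $c=(4R^2+1)^{1/2}$. Considering the two possible values of $\beta'$, we find

$$\|\mathcal B'w\|\le c,\qquad\|\mathcal B'w\|\le c\sqrt{\beta/\beta'}\,\|\mathcal Bw\| .$$

Also $\|\mathcal By\|\le\sqrt{\beta'/\beta}\,\|\mathcal B'y\|$ for every $y$. So (4.6) on the primed level bounds the distance by $Cc^2(\mu')^{-\gamma}\|\mathcal Bw\|$. This gives (4.7) when $r_0$ and $\beta_0$ are small.

Finally, consider final-state data with $\|\mathcal Cw\|_Y>2r_0$. By Lemma 2.3, $\|g(t)\|\le Cm(t)$. Apply (3.2) on $[0,T]$ with $\epsilon=e^{-\ell T}/2$ and a parameter $\lambda$. We get

$$\|y(T)\|_1\le C\|e^{-\epsilon\lambda(T-t)}m\|_{L^2(0,T)},$$

which tends to zero as $\lambda\to\infty$. Fix $\lambda$, independently of $\beta$, so that $\|\mathcal Cy\|_Y\le r_0/4$. Then $\|y(0)\|_1\le C$, and for small $\beta$,

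$$\|\mathcal By\|\le\tfrac12\beta^{-1/2}r_0\le\tfrac14\|\mathcal Bw\|.\qquad\square$$

### 4.3. The Gauss–Newton map and the uniqueness theorem

Let $\bar u\in\mathcal W(a,T)$ be any trajectory, not necessarily a solution. We define $\Phi(\bar u)$ as the minimizer of $\|\mathcal Bu-\mathbf f\|$ subject to

$$\dot u+Au+F(\bar u)+F'(\bar u)(u-\bar u)=0 . \tag{4.8}$$

This is a linear Tikhonov problem for $u(a)$, and it has a unique solution.

**Lemma 4.3.** *Let $R\ge1$, $M_1=2C_1(R)(4R+3)$ and $M\ge M_1$. There are $C$ and $\mu_1$ such that the following holds on every level with $\mu\ge\mu_1$. Suppose that $u^\dagger\in\mathcal U_R$ and $\|\mathcal Bu^\dagger-\mathbf f\|\le2R$, and let $\mathcal T=\{\bar u:[\bar u-u^\dagger]_0\le M\}$.*

*(i) If $\bar u\in\mathcal T$, then $\|\mathcal B\Phi(\bar u)-\mathbf f\|\le2R+1$. Moreover, every solution of (4.8) with $\|\mathcal Bu-\mathbf f\|\le2R+2$ satisfies $[u-u^\dagger]_1\le M_1$.*

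*(ii) If $\bar u_1,\bar u_2\in\mathcal T$, then $[\Phi(\bar u_2)-\Phi(\bar u_1)]_1\le C\mu^{-\gamma}[\bar u_2-\bar u_1]_0$.*

*Proof.* Elements of $\mathcal T$ are bounded by $R+M$ in $V$. By (4.4), $E=F'(\bar u)-F'(u^\dagger)$ satisfies $|Ez|_*\le C\mu^{-\gamma}[z]_1$. The right inverse $G$ of $L_{u^\dagger}$ satisfies $[Gg]_1\le C_1(C_1+1)|g|_*$. For large $\mu$, therefore, (4.5) holds for $L_{\bar u}$ with constant $2C_1$ and right inverse $\bar G=G(I+EG)^{-1}$.

(i) Equation (4.8) is equivalent to

$$L_{\bar u}(u-u^\dagger)=g:=F(u^\dagger)-F(\bar u)-F'(\bar u)(u^\dagger-\bar u).$$

By (4.4), $2C_1|g|_*\le1$ for large $\mu$. Comparison with $u^\dagger+\bar Gg$ gives the first assertion. The second follows from (4.5), since $\|\mathcal B(u-u^\dagger)\|\le4R+2$.

(ii) Write $u_i=\Phi(\bar u_i)$, $L_i=L_{\bar u_i}$, $\mathbf r_i=\mathcal Bu_i-\mathbf f$ and $\eta=\mu^{-\gamma}[\bar u_2-\bar u_1]_0$. Subtracting the two constraints gives

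$$L_2(u_2-u_1)=F(\bar u_1)-F(\bar u_2)-F'(\bar u_2)(\bar u_1-\bar u_2)-\big(F'(\bar u_2)-F'(\bar u_1)\big)(u_1-\bar u_1).$$

By (4.4) and (i), $|L_2(u_2-u_1)|_*\le C\eta$. Hence $u_2-u_1=y+v$, with $\|\mathcal By\|\le C\eta$ and $v\in\ker L_2$. By (4.4) and (4.5), $|L_1v|_*\le C\eta\|\mathcal Bv\|$. Thus $\mathcal Bv$ lies within distance $C\eta\|\mathcal Bv\|$ of $\mathcal B\ker L_1$. Since $\mathbf r_i\perp\mathcal B\ker L_i$ and $\|\mathbf r_1\|\le2R+1$,

$$\|\mathcal Bv\|^2=\langle\mathbf r_2-\mathbf r_1-\mathcal By,\mathcal Bv\rangle\le C\eta\|\mathcal Bv\| .$$

So $\|\mathcal B(u_2-u_1)\|\le C\eta$, and (4.5) for $L_2$ completes the proof. $\square$

**Theorem 4.4** (uniqueness). *Assume Condition 2.1 and (1.3). Let $R\ge1$, $R_1=R+M_1$ and $R'\ge R_1$. There are $\beta_0,r_0,C>0$ such that, whenever*

$$\beta\le\beta_0,\qquad u^\dagger\in\mathcal U_R,\qquad\|f-\mathcal Cu^\dagger\|_Y\le R\sqrt\beta, \tag{4.9}$$

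*the following hold.*

*(i) $J_\beta$ has exactly one minimizer $u_\beta$ over $\mathcal U_{R'}$. It lies in $\mathcal U_{R_1}$ and is a critical point.*

*(ii) Every other critical point in $\mathcal U_{R'}$ has $\|\mathcal Cu-f\|_Y>r_0$. For final-state data there is no other critical point in $\mathcal U_{R'}$.*

*(iii) With $\mu$ and $\psi$ given by (4.1) for $a=0$,*

$$\|u_\beta(t)-u^\dagger(t)\|_1+\sqrt\mu\,\|u_\beta(t)-u^\dagger(t)\|\le Ce^{-\kappa_1\mu\psi(t)},\qquad0\le t\le T. \tag{4.10}$$

*(iv) If $J_\beta$ is twice differentiable at $u_\beta(0)$, its Hessian is within spectral distance $C|\ln\beta|^{-\gamma}$ of the Gauss–Newton Hessian.*

*Proof.* By Lemma 4.3 with $M=M_1$, the map $\Phi$ is a contraction of $\mathcal T$ for small $\beta$. Its fixed point $u_\beta$ solves (1.1) and satisfies (4.2). It also satisfies $[u_\beta-u^\dagger]_1\le M_1$, which gives (iii) and $u_\beta\in\mathcal U_{R_1}$. Its residual $\mathbf r_\beta=\mathcal Bu_\beta-\mathbf f$ has norm at most $D=2R+1$.

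Let $u\in\mathcal U_{R'}$ be critical, with residual $\mathbf r$. For $\tilde u\in\mathcal U_{R'+1}$ and $w=\tilde u-u$, (4.2) and (4.6) give

$$\big|2J_\beta(\tilde u)-2J_\beta(u)-\|\mathcal Bw\|^2\big|=2|\langle\mathbf r,\mathcal Bw\rangle|\le C\mu^{-\gamma}\|\mathbf r\|\,\|\mathcal Bw\|^2. \tag{4.11}$$

For small $\beta$, any critical point with $\|\mathbf r\|\le2D$ is therefore the strict minimizer over $\mathcal U_{R'}$. This proves (i).

Now suppose that $\|\mathcal Cu-f\|_Y\le r_0$, or that the data are final-state data. Then (4.7) applies to $w=u_\beta-u$, provided $D\sqrt\beta\le r_0$. It gives

$$\|\mathbf r\|^2=\langle\mathbf r,\mathbf r_\beta\rangle-\langle\mathbf r,\mathcal Bw\rangle\le\|\mathbf r\|\Big(D+\tfrac14(\|\mathbf r\|+D)\Big).$$

Hence $\|\mathbf r\|\le2D$ and $u=u_\beta$, which proves (ii).

For (iv), use (4.11) with $u=u_\beta$ and $\tilde u(0)=u_\beta(0)+sv$. Divide by $s^2$ and let $s\to0$, noting that $s^{-2}\|\mathcal Bw\|^2\to\langle H_\beta v,v\rangle_V$. $\square$

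**Remark 4.5.** Any solution with $J_\beta(u)\le J_\beta(u^\dagger)$ has $\|u(0)\|_1\le2R$. If an a priori estimate places all such solutions in one set $\mathcal U_{R'}$, then $u_\beta$ is the unique minimizer among all solutions.

## 5. A multilevel Gauss–Newton method

### 5.1. Design and convergence

Lemma 4.3 turns a bound in $[\cdot]_0$ into a bound in $[\cdot]_1$. We use this gain to multiply the level parameter by $q=\kappa_1/\kappa_0>1$ at each step, which replaces the regularization parameter by roughly its $q$th power. For final-state data, the first iterate is produced by lengthening the window backward from $T$.

Below, $\mu$ corresponds to the target $\beta$, the coarsest parameter $\mu_*$ is independent of $\beta$, and $\Delta=T/\lceil\mu_*T\rceil$.

**Algorithm MLGN.**

1. *Start.* For general measurements, let $u$ be a given solution $u^0$. For final-state data, set $u(T)=(I+\mu_*^{-1}A(0))^{-1}f$. Then, for $a=T-\Delta,T-2\Delta,\dots,0$:
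   - extend $u$ to $[a,a+\Delta]$ by $u(t)=e^{-(a+\Delta-t)A(0)}u(a+\Delta)$;
   - set $u\leftarrow\Phi(u)$ on the auxiliary level $(a,\mu_*)$.
2. *Refinement.* Set $\lambda=\mu_*$. While $\lambda<\mu$, set $u\leftarrow\Phi(u)$ on the ordinary level $\lambda$, and then $\lambda\leftarrow\min(q\lambda,\mu)$.
3. *Iteration.* Set $u_0=u$, and $u_k=\Phi(u_{k-1})$ on the ordinary level $\mu$.

**Theorem 5.1** (MLGN error estimates). *Assume Condition 2.1 and (1.3), and let $R,R'$ be as in Theorem 4.4. For every sufficiently large $\mu_*$ there are $\beta_0,r_1,C>0$ with the following property. Assume (4.9), and assume either final-state data, or a starting solution $u^0\in\mathcal U_{R'}$ with $\|\mathcal Cu^0-f\|_Y\le r_1$. Then stages 1 and 2 solve at most*

$$C+\log_q|\ln\beta|$$

*linear problems. For $k\ge1$, the iterate $u_k$ satisfies (4.10) in place of $u_\beta$, and*

$$[u_k-u_\beta]_1\le C\big(C|\ln\beta|^{-\gamma}\big)^k .$$

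*Proof.* We exhibit a number $M$, independent of $\mu_*$, such that every argument of $\Phi$ lies in $\mathcal T$. We then take $\mu_*$ large enough for Lemmas 4.1 and 4.3. Last, we take $\beta_0$ so small that $\mu\ge\mu_*$ and $\|\mathcal Bu^\dagger-\mathbf f\|\le2R$ on all levels used. Write $w=u-u^\dagger$.

For general measurements, let $r_1$ be the square root of the regularization parameter of the level $\mu_*$. On this level $\|\mathcal Bw\|\le R'+2R+1$. Since $w$ is a difference of solutions, Lemma 4.1 gives $[w]_1\le C_1(R')(R'+2R+1)$.

For final-state data, $u(T)$ minimizes $\|v\|_1^2+\mu_*\|v-f\|^2$. Comparison with $u^\dagger(T)$ gives $[w]_1\le4R\le M_1$ on the one-point window $\{T\}$. Suppose inductively that $[w]_1\le M_1$ on $[a+\Delta,T]$. The extension has norm at most $C(R+M_1)$ in $\mathcal W(a,a+\Delta)$. By Lemma 2.3, $w$ is therefore bounded in that space. Since $\mu_*\Delta\le1$, on the added interval we have

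$$\sqrt{\mu_*}\,\|w(t)\|\le\sqrt{\mu_*}\,\|w(a+\Delta)\|+\|\dot w\|_{L^2(a,a+\Delta;X)}\le C,\qquad\mu_*^2\int_a^{a+\Delta}\|w\|^2\le C.$$

The new weight $\psi$ is at most $\Delta$ on the added interval, and exceeds the old weight by at most $\Delta$ elsewhere. Hence $[w]_0\le M_2$ on $[a,T]$, where $M_2$ does not depend on $\mu_*$. If $M\ge M_2$, Lemma 4.3(i) restores the bound $[w]_1\le M_1$ and closes the induction. We may thus take

$$M=\max\big(M_1,\,M_2,\,C_1(R')(R'+2R+1)\big).$$

In stage 2, the norm $[\cdot]_0$ on any level with parameter at most $q\lambda$ is dominated by $[\cdot]_1$ on the level $\lambda$. So each iterate belongs to the set $\mathcal T$ of the next level. The first two stages take at most $\lceil\mu_*T\rceil+\lceil\log_q(\mu/\mu_*)\rceil$ steps. The assertions on stage 3 follow from Lemma 4.3 and $\Phi(u_\beta)=u_\beta$. $\square$

### 5.2. Work estimates

As in [8], we measure work in linear parabolic solves. One conjugate gradient (CG) iteration for $H_\beta$ uses one forward solve, one adjoint solve, and one application of $A(0)^{-1}$.

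**Theorem 5.2.** *In addition to the hypotheses of Theorem 5.1, assume that $A(0)$ has compact inverse and at most $C\lambda^{d/2}$ eigenvalues below $\lambda$, where $d>0$. If the linear problems are solved approximately by CG in exact arithmetic, then MLGN produces a trajectory satisfying (4.10) with $O(|\ln\beta|^{d/2})$ linear parabolic solves in total.*

*Proof.* By Lemma 4.3(i), it suffices at each step to find a solution $u$ of (4.8) with $\|\mathcal B(u-\Phi(\bar u))\|\le1$. This quantity is the CG error in the energy norm. In stage 1 the condition numbers and initial errors are bounded independently of $\beta$, and so is the work.

Consider an ordinary level, whose parameters we again call $\mu$ and $\beta$. Let $L_{\bar u}v=0$. Apply (3.1) to $L_{u^\dagger}$ on $[0,T_0]$, with parameter $2\mu$ and $\epsilon=e^{-\ell T}/4$. Since $2\epsilon\rho\le\kappa_0\psi$, (4.3) allows the source $(F'(u^\dagger)-F'(\bar u))v$ to be absorbed. We obtain

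$$\|v(T_0)\|_1\le C_2\big(e^{-2\mu\psi(T)}\|v(0)\|_1+\sqrt\mu\,\|v(T_0)\|\big).$$

The last term can be absorbed as well if $v(T_0)$ is orthogonal to the eigenvectors of $A(0)$ with eigenvalues at most $4C_2^2\mu$. This imposes $n\le C\mu^{d/2}$ linear conditions on $v(0)$. Under them, (2.2) and [c] give

$$\beta^{-1}\|\mathcal Cv\|_Y^2\le C\mu^2\beta\|v(0)\|_1^2\le\sqrt\beta\,\|v(0)\|_1^2 .$$

The spectrum of $H_\beta$ thus lies in $[1,1+\sqrt\beta]$, apart from at most $n$ larger eigenvalues $x_i$. Following [2], use the polynomial $(1-x)^2\prod_i(1-x/x_i)$. It shows that $n+2$ iterations reduce the error by a factor $\beta$. The initial error, for a zero initial value, is at most $C\beta^{-1/2}$, so this is enough. Summing $n+2$ over the geometrically increasing levels completes the proof. $\square$

## 6. Application to fluid flow and pollutant transport

In this section $\Omega\subset\mathbb R^d$ is a smooth, bounded, connected domain.

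### 6.1. The Navier–Stokes equations

Let $d=2$ or $3$. Let $X$ be the usual space of solenoidal $L^2$ fields, $\mathbb P$ the Leray projector, and $A=-\nu\mathbb P\Delta$ with no-slip boundary conditions. Put

$$F(t,u)=\mathbb P(u\cdot\nabla u)-g(t),\qquad g\in C([0,T];X).$$

Then $\ell=0$, the penalty is $\frac\nu2\|\nabla u(0)\|_{L^2}^2$, and our solutions are the strong solutions [22]. For $d/2<\sigma<2$, the Sobolev embeddings give

$$\|u\cdot\nabla z\|_{L^2}+\|z\cdot\nabla u\|_{L^2}\le C\|u\|_\sigma\|z\|_1 .$$

So [b] holds, and $\gamma$ may be any number in $(0,1-d/4)$. The eigenvalue bound in Theorem 5.2 follows by comparison with the Dirichlet Laplacian.

For final-state data $\theta=1$. Hence Theorems 4.4, 5.1 and 5.2 hold for every $\nu>0$ and $T>0$, with no restriction on the misfit and no initial guess. For noise level $\delta$ and $\beta=\delta^2$, the $L^2$ error in the initial velocity is $O(|\ln\delta|^{-1/2})$, which is the order of the stability estimate in [18]. For $d=2$, Remark 4.5 applies and $u_\beta$ is the unique global minimizer. For $d=3$, the statements concern strong solutions with a fixed enstrophy bound.

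Several snapshots $u(t_1),\dots,u(t_n)$, with $0<t_1<\dots<t_n\le T$, are covered as general measurements, with $T_0=T_1=t_1$.

### 6.2. Advection, diffusion and reaction

We add a reaction term to the equation of [8, Section 6]:

$$\partial_tu-\nabla\cdot(a\nabla u+bu)+cu+G(u)=0,\qquad u|_{\partial\Omega}=0. \tag{6.1}$$

Let $d\le3$. Assume that $a,b,c$ are smooth in $(x,t)$, that $a$ is symmetric and uniformly positive definite with $|\partial_ta\,\xi\cdot\xi|\le\ell\,a\xi\cdot\xi$, and that $G'$ is bounded and Lipschitz. Take $X=L^2(\Omega)$ and $A(t)=-\nabla\cdot a\nabla$.

To obtain the $L^2$ penalty used in [8], we take $\tilde u=\Gamma u$ as the unknown. Then $\|\tilde u(0)\|_1=\|u(0)\|_{L^2}$, and (6.1) becomes (1.1) with

$$F(t,\tilde u)=\Gamma\big(-\nabla\cdot(bu)+cu+G(u)\big)-\dot\Gamma u,\qquad u=\Gamma^{-1}\tilde u .$$

Take $\sigma=7/4$. The Lipschitz bound in [b] follows from $H^{3/4}\subset L^3$ and

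$$\|(G'(u)-G'(v))z\|_{H^{-1}}\le C\|(u-v)z\|_{L^{6/5}}\le C\|u-v\|_{L^3}\|z\|_{L^2}.$$

Continuity in $t$ follows from Lemma 2.4. Indeed, by interpolation, $\Gamma^{-1}$ is continuous in $L(X_{7/4},X_{1/2})$, and $X_{1/2}\subset L^3$. The energy estimate shows that Remark 4.5 applies. For final-state data in $L^2$, all our results therefore hold when $\ell T<\ln2$.

Suppose instead that sensors occupy a nonempty open set $\omega\subset\Omega$ and start recording at $T_0\in(0,T)$, so that $\mathcal C$ restricts $u$ to $\omega\times(T_0,T)$. We use the observability inequality of Fursikov and Imanuvilov [10]. For every $T_1\in(T_0,T]$, solutions of (6.1) with $G=0$ and $c\in L^\infty$ satisfy

$$\|z(T_1)\|_{L^2(\Omega)}\le C\|z\|_{L^2(\omega\times(T_0,T_1))},$$

uniformly for $c$ in bounded subsets of $L^\infty$. This gives [d] with $T_1$ arbitrarily close to $T_0$. The results for general measurements thus hold when $\ell T_0<\ln2$. In particular, if the diffusion is time-independent, any positive delay and any open sensor set suffice.

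**Remark 6.1.** A long history need not imply a source condition. Consider $\mathcal Au=-au_{xx}-bu_x+cu$ on $(0,1)$, with constant coefficients and $b\ne0$, as in [8, Section 7]. Let $\mathcal K=e^{-T\mathcal A}$ act on $L^2$. The eigenfunction $u=e^{-bx/2a}\sin\pi x$, with eigenvalue $\lambda$, has an infinite history. However, $\mathcal A^*u=\lambda u+2bu_x$ does not vanish at $x=0$. Hence $u\notin D((\mathcal A^*)^2)$, and so $u\notin\mathcal R(\mathcal K^*)=\mathcal R((\mathcal K^*\mathcal K)^{1/2})$.

## 7. An example of nonuniqueness

**Theorem 7.1** (sharpness). *Let $\ell\ge0$ and $0<T_0\le T_1=T$ satisfy $\theta<\frac12$. There is a problem satisfying Condition 2.1 with these parameters, with $u^\dagger=0$ as a solution, for which the following holds. Along a sequence $\beta\to0$ there are data with $\|f\|_Y\le\sqrt{2\beta}$ such that $J_\beta$ has at least two global minimizers. These minimizers tend to zero in $\mathcal W(0,T)$.*

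*Proof.* Fix $2<\vartheta<1/\theta$. On $(0,\pi)$, with Dirichlet conditions, consider

$$\partial_tu_1=e^{\ell t}\partial_x^2u_1,\qquad\partial_tu_2=\frac\vartheta4e^{-\ell t}\partial_x^2u_2+(T_0-t)_+\,\partial_x(u_1^2). \tag{7.1}$$

Let $X=L^2(0,\pi)^2$ and $\mathcal Cu=(u_2(T_0),u(T_1))$, measured in $L^2$. Condition 2.1 holds with $\sigma=1$.

All initial values in $V$ generate solutions. By the Aubin–Lions lemma, $u(0)\mapsto\mathcal Cu$ is weakly sequentially continuous, so $J_\beta$ has a global minimizer. Put $e_{2n}=\sqrt{2/\pi}\,\sin2nx$ and

$$\sqrt\beta=e^{-\vartheta n^2\tau_-(T_0)},\qquad\tilde u=\big(0,e^{-\vartheta n^2\tau_-(t)}e_{2n}\big),\qquad f=\mathcal C\tilde u .$$

Then $\|f\|_Y\le\sqrt{2\beta}$, and $J_\beta$ is invariant under $u_1\mapsto-u_1$.

If $u_1(0)=0$, and $c$ is the coefficient of $e_{2n}$ in $u_2(0)$, then

$$2J_\beta(u)\ge(1-c)^2+\vartheta n^2c^2\ge\tfrac12. \tag{7.2}$$

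Take instead $u(0)=(\alpha\sin nx,0)$. Then $u_1=\alpha e^{-n^2\tau_+(t)}\sin nx$, and for $t\ge T_0$,

$$u_2=\alpha^2nI_n\,e^{-\vartheta n^2\tau_-(t)}\sin2nx,\qquad I_n=\int_0^{T_0}(T_0-s)\,e^{n^2(\vartheta\tau_-(s)-2\tau_+(s))}ds. \tag{7.3}$$

Since $\vartheta>2$, the exponent is positive for small $s>0$, and $I_n$ grows exponentially in $n^2$. Choose $\alpha^2=\sqrt{2/\pi}/(nI_n)$. Then $u_2=\tilde u_2$ on $[T_0,T]$ and, because $\vartheta\theta<1$,

$$2J_\beta(u)=\frac\pi2\alpha^2\Big(n^2+e^{2n^2(\vartheta\tau_-(T_0)-\tau_+(T_1))}\Big)\longrightarrow0 .$$

By (7.2), every global minimizer has $u_1\ne0$ when $n$ is large. Changing the sign of $u_1$ gives a second one. Their initial values tend to zero in $V$, so they tend to zero in $\mathcal W(0,T)$. $\square$

**Remark 7.2.** The same system shows that our hypotheses do not imply the tangential cone condition. That condition asks the linearization error to be at most a fixed fraction, smaller than 1, of the change in the data. Take $\ell=0$, $\vartheta=\frac12$ and final-state data in (7.1), so that Theorems 4.4 and 5.1 apply. Linearize at $u=0$, and let $\alpha=n^{-2}$. The linear response is $O(e^{-n^2T})$, whereas by (7.3) the linearization error is at least $cn^{-5}e^{-n^2T/2}$. The fraction thus tends to 1, although the perturbation tends to zero in $V$.
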